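# Learning the prior from a large panel: does Bayesian regression keep up with principal components?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian regression with $n$ predictors and $T$ observations when the prior is learned from the data. The data follow an approximate factor model with pervasive factors, exogenous predictors and Gaussian, serially independent errors, and $n=T^{\alpha+o(1)}$ with $1/2<\alpha<2$. The priors are i.i.d. normal scale mixtures whose mixing law has an exponential moment. They include the Gaussian, the double-exponential, and spike-and-slab priors with inclusion probability bounded away from zero. For all of them the excess forecast risk is asymptotic to the same explicit multiple of $(nT)^{-1/3}$, which is polynomially larger than the principal components rate $1/n+1/T$. If $\alpha\ge1$, or if $\alpha>4/5$ and the idiosyncratic components are uncorrelated, Bayes factors between these priors tend to one, and the posterior of the degree of sparsity converges to its prior. For uncorrelated idiosyncratic components the exponent $4/5$ is sharp.

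JEL Classification: C11, C38, C53, C55

Keywords: hierarchical priors, marginal likelihood, ridge regression, spike-and-slab, factor models

## 1 Introduction

De Mol, Giannone and Reichlin (2008) explained why Bayesian shrinkage works in large macroeconomic panels. Under an approximate factor structure, a Gaussian prior gives consistent forecasts if its tightness grows at a suitable rate. They later showed that ridge regression can match the convergence rate of principal components (De Mol et al., 2024). Their experiments also produced a puzzle: a prior designed to select variables forecasts much like a Gaussian prior, but the variables it selects are unstable and hard to interpret.

In this theory the analyst supplies the tightness. In current practice it is often inferred from the marginal likelihood (Giannone et al., 2015). The shape of the prior is inferred too. Giannone et al. (2021) place a hyperprior on the share of nonzero coefficients and read its posterior as evidence about sparsity. The original question therefore returns in a new form: does Bayesian regression still match principal components once the data choose the prior?

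We answer this question for a factor model with Gaussian, serially independent errors and exogenous predictors, and for a class of light-tailed priors containing both of those in De Mol et al. (2008). The cross-section has size $n=T^{\alpha+o(1)}$ with $1/2<\alpha<2$.

The answer is negative. The data select a ridge penalty of order $(nT)^{2/3}$, whereas a penalty of order $(nT)^{3/4}$ would deliver the principal components rate. The resulting excess risk has exact order $(nT)^{-1/3}$. When $n$ and $T$ are comparable, this is $T^{-2/3}$ instead of $T^{-1}$. Changing the shape of the prior within our class, or learning it, does not even alter the leading constant.

Our second result concerns what is learned about that shape. If $\alpha\ge 1$, asymptotically nothing is learned. In particular, the posterior of the share of nonzero coefficients, restricted to any interval $[q_0,1]$ with $q_0>0$, converges to its prior. This happens even when half of the predictors are pure noise and simple correlations identify them without error. When the idiosyncratic components are uncorrelated, the failure extends to all $\alpha>4/5$. For $\alpha<4/5$ the data do discriminate between shapes, and we compute the Bayes factors.

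Wahba (1985) and Szabó et al. (2013) showed that likelihood-based scaling of a Gaussian prior can undersmooth in nonparametric problems. That is the closest precedent for our first result. In factor models, Carrasco and Rossi (2016) analyze ridge regression and its tuning by cross-validation, and Liao et al. (2023) analyze ridgeless forecasts. Fava and Lopes (2021) document empirically that conclusions about sparsity depend on the prior. Gao and You (2026) show that bounded local variances drop out of weak-signal limits in the normal means model. Lee and Deb (2026) and Fan et al. (2026) estimate the prior in regressions whose coefficients are drawn from it. Here the coefficients are instead tied to the loadings, and the design has diverging eigenvalues. To our knowledge, neither the cube-root law nor the threshold $4/5$ has been obtained before.

Section 2 defines the procedures and Section 3 states the results. Section 4 lists what remains open. The proofs are in the two appendices.

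## 2 Two ways to learn the prior

Let $X$ be the $T\times n$ matrix with rows $x_t'$ and let $y=(y_2,\dots,y_{T+1})'$. The forecaster uses the working model

$$y\mid\beta,\sigma\sim\mathcal N(X\beta,\sigma^2I),\qquad \beta\mid\sigma,g,w\sim\mathcal N(0,\sigma^2gW),\qquad p(\sigma^2)\propto\sigma^{-2},$$

where $W=\operatorname{diag}(w)$ and the $w_j$ are i.i.d. with law $G$. The *scale* $g$ is the inverse of the ridge penalty. The *shape* $G$ belongs to the class $\mathcal P$ of laws on $[0,\infty)$ with

$$\mathrm Ew=1,\qquad \mathrm Ee^{c_0w}\le C_0,$$

for arbitrary fixed constants $c_0>0$ and $C_0\ge e^{c_0}$. The excess kurtosis of the prior is $\kappa(G)=3\operatorname{Var}(w)$.

The point mass at one, denoted $G_0$, gives the Gaussian prior. An exponential $w$ gives the double-exponential prior. Setting $w=1/q$ with probability $q\ge q_0>0$, and $w=0$ otherwise, gives the spike-and-slab prior.

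Put $K_w=I+gXWX'$. After integrating out $\beta$ and $\sigma$, the log likelihood is, up to a constant,

$$L(g,w)=-\tfrac12\log\det K_w-\tfrac T2\log(y'K_w^{-1}y).$$

The marginal likelihood is $\mathcal M(g,G)=\mathrm E_Ge^{L(g,w)}$. Given $(g,w)$, the posterior mean of $\beta$ is $\hat\beta(g,w)=gWX'K_w^{-1}y$. We write $\hat\beta_g=\hat\beta(g,\mathbf 1)$ for the ridge estimator.

The *empirical Bayes* procedure fixes $G$ and maximizes $\mathcal M(g,G)$ over $g\in[T^{-k},T^k]$, for a fixed $k\ge3$. The *hierarchical* procedure gives $g$ and $G$ independent hyperpriors $\pi$ and $\varpi$. Here $\varpi$ is any law on $\mathcal P$, possibly a point mass, and $\pi$ satisfies the following condition.

**H)** For some $k$ and all fixed $0<c_1<c_2$, when $T$ is large,
$$\int\sqrt g\,d\pi\le T^k\quad\text{and}\quad\pi\{c_1\le(nT)^{2/3}g\le c_2\}\ge T^{-k}.$$

A gamma law for $\sqrt g$ satisfies H. So does a uniform law for $ng/(1+ng)$, which corresponds to the uniform prior on $R^2$ in Giannone et al. (2021).

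Both procedures forecast with the posterior mean, denoted $\bar\beta$. For the double-exponential prior this differs from the Lasso, which is a posterior mode. We write $\mathcal M(G)=\int\mathcal M(g,G)\,\pi(dg)$.

## 3 Theory

The data are generated by

$$x_t=\Lambda F_t+\xi_t,\qquad y_{t+1}=\gamma'F_t+u_{t+1},$$

with a fixed number $r$ of factors, a fixed $\gamma\neq0$, and $\mathrm EF_tF_t'=I_r$. Let $\lambda_j'$ be the rows of $\Lambda$ and let $\Psi=\mathrm E\xi_t\xi_t'$. We assume:

**CR1)** The $\lambda_j$ are bounded, and $\Lambda'\Lambda/n\to\Sigma_\Lambda$, a positive definite matrix.

**CR2)** $\lambda_{\min}(\Psi)$ is bounded away from zero, $\max_j\sum_k|\Psi_{jk}|$ is bounded, and $\operatorname{tr}\Psi^2/n\to\psi_2$.

**A1)** The $\xi_t$ are i.i.d. $\mathcal N(0,\Psi)$ and the $u_t$ are i.i.d. $\mathcal N(0,\sigma_u^2)$ with $\sigma_u>0$. The processes $F,\xi,u$ are independent, and $T^{-1}\sum_tF_tF_t'\to I_r$ in probability.

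**A2)** $\log n/\log T\to\alpha\in(1/2,2)$.

The factors may be serially dependent and non-Gaussian. The excess risk of a coefficient vector, at an independent draw of the predictors, is

$$R(\beta)=\mathrm E(\beta'x_t-\gamma'F_t)^2=\|\Lambda'\beta-\gamma\|^2+\beta'\Psi\beta .$$

The benchmark is the principal components rate $1/n+1/T$ (Bai and Ng, 2006). Lemma 1 checks that ridge regression with penalty $(nT)^{3/4}$ attains it under our assumptions. Define

$$s=\frac{\gamma'\Sigma_\Lambda^{-1}\gamma}{\sigma_u^2},\qquad g_*=\Big(\frac s{\psi_2}\Big)^{1/3}(nT)^{-2/3}.$$

**Proposition 1.** *Assume CR1–2, A1–2 and H. The hierarchical posterior of $g/g_*$ concentrates at one in probability, and the empirical Bayes estimate satisfies $\hat g/g_*\to1$ in probability. For both procedures,*

$$R(\bar\beta)=\sigma_u^2\Big(\frac{s^2\psi_2}{nT}\Big)^{1/3}(1+o_p(1)).$$

*The mean squared difference between the forecasts of any two such procedures is $o_p((nT)^{-1/3})$.*

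The interval in A2 is exactly the range on which $(nT)^{-1/3}$ exceeds $1/n+1/T$ by a power of $T$. On this range the learned penalty is $o(n\sqrt T)$, so it also falls below the window prescribed by De Mol et al. (2008).

The proof shows that, up to a constant and smaller terms,

$$\log\mathcal M(g,G)\approx-\varphi(g),\qquad \varphi(g)=\frac s{2ng}+\frac{\psi_2nT^2g^2}4 .$$

The first term penalizes a prior too tight to have generated the factor signal. The second penalizes prior variance placed on idiosyncratic directions. The first is large even for values of $g$ at which the forecast has negligible bias. The marginal likelihood therefore loosens the prior too much, and the forecast absorbs idiosyncratic noise.

To compare shapes, define

$$\theta_j=\frac{\sqrt{\psi_2}\,\lambda_j'\Sigma_\Lambda^{-1}\gamma}{(\gamma'\Sigma_\Lambda^{-1}\gamma)^{1/2}},\qquad \kappa_n=\frac{\sum_j(\theta_j^4-6\theta_j^2\Psi_{jj}^2+3\Psi_{jj}^4)}{\sum_j\Psi_{jj}^4}.$$

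**Proposition 2.** *Assume CR1–2, A1–2 and H, and let $G\in\mathcal P$.*

*(a) Suppose that $\alpha\ge1$, or that $\alpha>4/5$ and $\Psi$ is diagonal. Then, in probability,*

$$\frac{\mathcal M(G)}{\mathcal M(G_0)}\to1,\qquad\|\varpi(\cdot\mid X,y)-\varpi\|_{TV}\to0 .$$

*(b) Suppose that $\alpha<4/5$ and $\Psi$ is diagonal. Then*

$$\log\frac{\mathcal M(G)}{\mathcal M(G_0)}=\frac{(Tg_*)^4\operatorname{tr}\Psi^4}{48}\Big[\kappa_n^2-(\kappa(G)-\kappa_n)^2+o_p(1)\Big].$$

*The factor in front has order $(T^4/n^5)^{1/3}$ and diverges.*

**Corollary.** *Under the assumptions of Proposition 1, consider the hierarchical spike-and-slab prior in which $q$ has a fixed positive density on $[q_0,1]$, with $q_0>0$.*

*(i) In probability, $n^{-1}\sum_j\big[\Pr(\beta_j\ne0\mid X,y)-\mathrm E(q\mid X,y)\big]^2\to0$.*

*(ii) In case (a), the posterior of $q$ converges to its prior in total variation, in probability.*

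*(iii) In case (b), let $\Psi=\psi I$ and suppose that the population regression coefficients $\beta^*$ satisfy $n\sum_j\beta_j^{*4}/(\sum_j\beta_j^{*2})^2\to k_*$. Then the posterior of $q$ concentrates at the point of $[q_0,1]$ nearest to $3/k_*$.*

As an example, take $n=T$, one factor and $\Psi=I$, with half of the loadings equal to one and the others zero. Exactly half of the population coefficients vanish, and sample correlations with $y$ separate the two groups with probability tending to one. Yet a flat prior on $q$ stays flat, and all but a vanishing share of the predictors receive asymptotically the same inclusion probability. A posterior spread over many models is therefore compatible with a clear division into useful and useless predictors.

## 4 Conclusions and open questions

In the factor model studied here, a well-chosen Gaussian prior matches the principal components rate, but a learned prior from our class does not. All shapes in the class give the same forecast to first order. In wide panels they also have asymptotically the same marginal likelihood. This gives one explanation for the coexistence of stable forecasts and uncertain variable selection.

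The results are asymptotic and concern a single equation with exogenous predictors. They do not cover serially correlated idiosyncratic components, polynomial-tailed priors such as the horseshoe, or inclusion probabilities tending to zero. The boundary $\alpha=4/5$ is open, as are the Bayes factors for non-diagonal $\Psi$ when $\alpha<1$. It would also be useful to know which priors with correlated coefficients can be learned without a loss in rate.

## References

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74, 1133–1150.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Carrasco, M. and B. Rossi (2016). In-sample inference and forecasting in misspecified factor models. *Journal of Business and Economic Statistics* 34, 313–338.

de la Peña, V. and E. Giné (1999). *Decoupling*. Springer.

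De Mol, C., D. Giannone and L. Reichlin (2008). Forecasting using a large number of predictors: is Bayesian shrinkage a valid alternative to principal components? *Journal of Econometrics* 146, 318–328. Working paper version, March 2006.

De Mol, C., D. Giannone and L. Reichlin (2024). The asymptotic equivalence of ridge and principal component regression with many predictors. *Econometrics and Statistics*.

Fan, Z., Y. Shen, H. Wang and Y. Wu (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

Fava, B. and H. Lopes (2021). The illusion of the illusion of sparsity: an exercise in prior sensitivity. *Brazilian Journal of Probability and Statistics* 35(4).

Gao, W. Y. and Z. You (2026). Variance or standard deviation? Shell geometry and global-scale priors in high-dimensional shrinkage. arXiv:2606.23509.

Giannone, D., M. Lenza and G. Primiceri (2015). Prior selection for vector autoregressions. *Review of Economics and Statistics* 97, 436–451.

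Giannone, D., M. Lenza and G. Primiceri (2021). Economic predictions with big data: the illusion of sparsity. *Econometrica* 89, 2409–2437.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Lee, S. and N. Deb (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Liao, Y., X. Ma, A. Neuhierl and Z. Shi (2023). Benign overfitting in economic forecasting via noise regularization. arXiv:2312.05593.

Mukherjee, S. and S. Sen (2022). Variational inference in high-dimensional linear regression. *Journal of Machine Learning Research* 23.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

Szabó, B., A. van der Vaart and H. van Zanten (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics* 7, 991–1018.

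Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Annals of Statistics* 13, 1378–1402.

## Appendix A: proof of Proposition 1

After rescaling $y$, we may take $\sigma_u=1$. Put

$$\rho=(nT)^{-1/3},\quad a=T\rho^2,\quad N=T\rho,\quad\varepsilon=a+1/N,\quad\vartheta=N\varepsilon^2 .$$

By A2, $\varepsilon\le T^{-c}$ for some $c>0$. We repeatedly use

$$na=1/\rho,\quad na^2=N,\quad \rho N=a,\quad a\varepsilon=a^2+\rho,\quad\vartheta\asymp na^4+1/N,\quad na^4=(T^4/n^5)^{1/3}.$$

Let $I_M=[\rho^2/M,M\rho^2]$ for a large constant $M$. The symbol $\lesssim$ denotes a bound in absolute value, up to a constant, that holds with probability tending to one. The symbols $\prec$ and $O_\prec$ allow a factor $T^{o(1)}$. *Negligible* means $O(T^{-k})$ for every $k$. In Lemmas 1–6, bounds are uniform in $j$, $g\in I_M$ and $G\in\mathcal P$, and constants may depend on $M$.

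We use the Hoeffding, bounded differences and convex Lipschitz concentration inequalities, and the following two facts (Boucheron et al., 2013; Vershynin, 2018; de la Peña and Giné, 1999).

**(F1)** A polynomial $f$ of bounded degree in a Gaussian vector with covariance $\Sigma$ has variance at most $\|\Sigma\|\,\mathrm E\|\nabla f\|^2$. Outside an event of negligible probability, it lies within $T^{o(1)}$ standard deviations of its mean. The polynomials below have polynomially bounded derivatives in $g$, so a grid makes this uniform on $I_M$.

**(F2)** (Hanson–Wright.) If $z$ has independent centered entries bounded by $l$, and $l^2\|B\|$ is below an absolute constant, then $\log\mathrm Ee^{z'Bz}\le\mathrm Ez'Bz+Cl^4\|B\|_F^2$.

Let $S=T^{-1}\sum_tF_tF_t'$. Rotate $\mathbb R^T$ so that its first $r$ coordinates span the factors. Then

$$X=\binom{\sqrt T\,\Gamma'}{Z},\quad y=\binom{y_1}{y_2},\quad\Gamma'=S^{1/2}\Lambda'+\frac{\Xi_1}{\sqrt T},\quad y_1=\sqrt TS^{1/2}\gamma+u_1 .$$

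The matrices $\Xi_1$ and $Z$ have $r$ and $T'=T-r$ independent $\mathcal N(0,\Psi)$ rows. The vectors $u_1$ and $y_2$ are standard normal, and all four are independent. The rows of $\Gamma$ have norm $\lesssim1$, and $\Gamma'\Gamma/n\to\Sigma_\Lambda$.

Let $z_j$ be the columns of $Z$, and put $\bar z=\|Z\|_F^2/T'$ and $\Omega=ZZ'-\bar zI$. Standard Gaussian bounds give

$$\|z_j\|^2\asymp T,\quad\|Z\|^2\lesssim n+T,\quad\|\Omega\|\lesssim T+\sqrt{nT},\quad\|\Omega\|_F^2=nT^2\psi_2(1+o_p(1)),$$

and $\|Z'Z-T'\Psi\|\lesssim\sqrt{nT}$ when $n\le T$.

Write $K=K_{\mathbf 1}$ and define

$$A=gX'K^{-1}X,\qquad A_0=I-(I+gZ'Z)^{-1},\qquad V=(I-A_0)\Gamma,\qquad J=\Gamma'V+(gT)^{-1}I,$$
$$U=VJ^{-1/2},\qquad\tilde\beta=g(I-A_0)Z'y_2,\qquad\hat e=y_1/\sqrt T-\Gamma'\tilde\beta .$$

Block inversion gives

$$A=A_0+UU',\qquad\hat\beta_g=\tilde\beta+VJ^{-1}\hat e,\tag{1}$$

$$\det K=\det(I+gZZ')\det(gTJ),\qquad y'K^{-1}y=y_2'(I+gZZ')^{-1}y_2+\hat e'(gJ)^{-1}\hat e.\tag{2}$$

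**Lemma 1.** *On $I_M$, $\|\hat\beta_g-gZ'y_2\|^2+\|\Lambda'\hat\beta_g-\gamma\|^2=o_p(\rho)$. For $g=(nT)^{-3/4}$, $R(\hat\beta_g)=O_p(1/n+1/T)$.*

*Proof.* In both cases $\|A_0\|\lesssim g(n+T)\to0$, $J/n\to\Sigma_\Lambda$ and $\|gZ'y_2\|^2\lesssim g^2nT$. Given $X$, the vector $\Gamma'\tilde\beta$ is centered Gaussian with covariance of norm at most $g^2\|Z\Gamma\|^2\lesssim g^2nT$. The same bound holds for $\Xi_1\tilde\beta$ given $(Z,y_2)$. Hence $\hat e\to\gamma$, $\|VJ^{-1}\hat e\|^2\lesssim1/n$ and $\Xi_1\hat\beta_g=O_p(1)$. By (1),

$$S^{1/2}(\Lambda'\hat\beta_g-\gamma)=-(gTJ)^{-1}\hat e+\frac{u_1-\Xi_1\hat\beta_g}{\sqrt T}=O_p\Big(\frac1{gnT}+\frac1{\sqrt T}\Big).$$

Both claims follow, since $(nT)^{-1/2}\le1/n+1/T=o(\rho)$. Q.E.D.

Put $L_0=-\frac T2\log\|y_2\|^2$ and $\hat\sigma^2=y'K^{-1}y/T$.

**Lemma 2.** *$L(g,\mathbf 1)-L_0=-\varphi(g)+o_p(N)$ and $\hat\sigma^2=1+O_p(1/N)$.*

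*Proof.* Write $I+gZZ'=(1+g\bar z)(I+\tilde g\Omega)$ with $\tilde g=g/(1+g\bar z)$. Here $g\bar z\to0$, $g\|\Omega\|\to0$ and $\operatorname{tr}\Omega=0$. The vector $\omega=y_2/\|y_2\|$ is uniform on the sphere, and $\|\Omega\|=o_p(\|\Omega\|_F)$. Therefore

$$\omega'\Omega\omega=O_p(\sqrt n),\qquad T\omega'\Omega^2\omega=\|\Omega\|_F^2(1+o_p(1)).\tag{3}$$

By second-order expansion, the terms of (2) involving $I+gZZ'$ contribute

$$\tfrac14g^2\|\Omega\|_F^2-\tfrac12g^2\|\Omega\|_F^2+O_p(Tg\sqrt n)+o_p(N)$$

to $L-L_0$, and $Tg\sqrt n\asymp\sqrt N$. Next,

$$0\le\|y_2\|^2-y_2'(I+gZZ')^{-1}y_2\le g\|Z'y_2\|^2\lesssim T/N,\qquad\hat e'(gJ)^{-1}\hat e=\frac{s+o_p(1)}{ng}.$$

Since $N^2=aT\le T$, this proves the claim about $\hat\sigma^2$. It also shows that the remaining terms of (2) contribute $-s/(2ng)+o_p(N)$, because $\log\det(gTJ)\lesssim\log T$. Q.E.D.

Define

$$\hat h=\hat\beta_g/\sqrt g,\qquad h=\hat h/\hat\sigma,\qquad d_j=A_{jj},\qquad b_j=\|Ae_j\|^2 .$$

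Given $X$ and the factors, $\hat h\sim\mathcal N(m,A-A^2)$, where $m=VJ^{-1}S^{1/2}\gamma/\sqrt g$. Let $m^0$ be the same expression with $\Gamma$ in place of $V$. Let $P$ be the projection on the columns of $\Gamma$. Put $\bar A=I-(I+gT'\Psi)^{-1}$ if $n\le T$, and $\bar A=0$ otherwise.

**Lemma 3.** *(i) The absolute row sums of $\bar A$ are $\lesssim a$, and the rows of $A-\bar A$ have norm $\lesssim\sqrt\rho$.*

*(ii) $\|A-P\|+\|A-A^2\|\lesssim\varepsilon$, $d_j\lesssim a$ and $b_j\lesssim a\varepsilon$.*

*(iii) $m_j^2\lesssim a$, $\|m\|^2\lesssim N$, $\sum_j(m_j-m_j^0)^4\lesssim a\vartheta$, $\sum_j(m_j^4+b_j^2)\lesssim\vartheta$ and $h_j^2\prec a$.*

*Proof.* The row sum bound follows from CR2 and a Neumann series. We have $\|A_0\|\lesssim\varepsilon$ and $(A_0)_{jj}\le g\|z_j\|^2\lesssim a$, so $\|A_0e_j\|^2\lesssim a\varepsilon$. If $n>T$, this is $\lesssim\rho$. If $n\le T$, then

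$$\|A_0-\bar A\|\le g\|Z'Z-T'\Psi\|\lesssim\sqrt\rho .\tag{4}$$

In either case the rows of $V=\Gamma-\bar A\Gamma-(A_0-\bar A)\Gamma$ have norm $\lesssim1+\sqrt{n\rho}\lesssim a^{-1/2}$. The rows of $U$ thus have norm $\lesssim\sqrt\rho$. Together with $\|U\|\le1$, this gives (i) and the bounds on $d_j$, $b_j$ and $m_j$.

The remaining part of (ii) follows from $\|V-\Gamma\|\lesssim\varepsilon\sqrt n$ and $\|J-\Gamma'\Gamma\|\lesssim\varepsilon n$. Finally, $|m_j^0|\lesssim a$ and $\|m-m^0\|^2\lesssim\varepsilon^2N=\vartheta$. These give the sums in (iii), and (F1) gives the bound on $h_j$. Q.E.D.

In the next two lemmas the data are fixed and probabilities refer to $w$. Put $\delta=w-\mathbf 1$, $\Delta=\operatorname{diag}(\delta)$, $h(w)=(I+A\Delta)^{-1}h$ and $Q=h'\Delta h(w)$. The Woodbury formula gives

$$D(w):=L(g,w)-L(g,\mathbf 1)=-\tfrac12\log\det(I+A\Delta)-\tfrac T2\log(1-Q/T),\tag{5}$$

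$$\hat\beta(g,w)-\hat\beta_g=\sqrt g\,\hat\sigma\,(I-A)\Delta h(w).\tag{6}$$

Let $\ell=(\log T)^2$, and let $G_\ell$ be $G$ conditioned on $w\le\ell$. Its moments of fixed order differ negligibly from those of $G$. Write $\mathrm E_\ell$ for expectation under $G_\ell^{\otimes n}$. Define

$$\mathcal C=\{w\in[0,\ell]^n:\|P\Delta P\|\le\tfrac14\},$$
$$\mathcal G=\{w\in\mathcal C:\|A\Delta h\|^2\le N/\sqrt\varepsilon,\ \ \|(A-\bar A)\Delta h\|_\infty^2\le a/\sqrt\varepsilon\}.$$

**Lemma 4.** *Up to a negligible relative error, $\mathcal M(g,G)/\mathcal M(g,G_0)=\mathrm E_\ell[e^D;\mathcal G]$. The posterior means $\bar\delta$ and $\bar\beta_{g,G}$ of $\delta$ and $\beta$, given $(g,G)$, satisfy*

$$\|\bar\delta\|^2\prec na,\qquad\|\bar\beta_{g,G}-\hat\beta_g\|^2+\|\Lambda'(\bar\beta_{g,G}-\hat\beta_g)\|^2\prec\rho\sqrt\varepsilon .$$

*Proof.* We first show that

$$G_\ell^{\otimes n}(\mathcal G^c)\le\exp(-T^cna)\quad\text{for some }c>0.\tag{7}$$

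By Hoeffding's inequality, the condition defining $\mathcal C$ fails with probability at most $Ce^{-cn/\ell^2}$. By the same inequality and Lemma 3, the last condition in $\mathcal G$ fails with probability at most $\exp(-T^{-o(1)}na/\sqrt\varepsilon)$. The function $\delta\mapsto\|A\Delta h\|$ is convex, has Lipschitz constant $\|h\|_\infty\prec\sqrt a$, and has mean square $\prec a\sum_jb_j\lesssim\varepsilon N$. Convex concentration gives the same bound for the remaining condition. This proves (7).

Since $\|A^{1/2}-P\|\lesssim\sqrt\varepsilon$, on $\mathcal C$ we have $\|A^{1/2}\Delta A^{1/2}\|\le1/2$. Hence, on $\mathcal C$,

$$\|(I+A\Delta)^{-1}\|\le1+2\ell,\qquad|Q|+|D|\prec na=T/N.\tag{8}$$

On $\mathcal G$, it follows that $\|h(w)-h\|^2\prec N/\sqrt\varepsilon$. The identity

$$h(w)=h-\bar A\Delta h(w)-(A-\bar A)\Delta h-(A-\bar A)\Delta(h(w)-h)$$

and Lemma 3 then give $\|h(w)\|_\infty^2\prec a/\sqrt\varepsilon\to0$.

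The function $(y'K_w^{-1}y)^{-1}=\min\{z'K_wz:z'y=1\}$ is concave in $w$. So is the second term of (5), whose partial derivatives are $h_j(w)^2/(2(1-Q/T))$. Thus for every $w\ge0$,

$$D(w)\le\tfrac12\log\det K+\tfrac12\sum_j\delta_jh_j^2 .$$

By (2), $\log\det K\lesssim na$. Therefore $\log\mathrm E_Ge^{2D}\prec na$.

Generate $w\sim G^{\otimes n}$ by drawing $\tilde w\sim G_\ell^{\otimes n}$ and replacing each coordinate, independently with probability $G(w>\ell)$, by a draw from $G(\cdot\mid w>\ell)$. By (7), (8) and Cauchy–Schwarz, the event $\tilde w\notin\mathcal G$ contributes a negligible fraction of $\mathrm E_Ge^D$. If $\tilde w\in\mathcal G$, concavity and monotonicity of the determinant give

$$D(w)\le D(\tilde w)+\tfrac{c_0}2\sum_{j\text{ replaced}}w_j .$$

Draws with at least one replacement therefore contribute at most $[(1+C_0e^{-c_0\ell/2})^n-1]\,\mathrm E_\ell[e^D;\mathcal G]$. This proves the first claim. It also shows that the posterior of $w$ is within negligible total variation distance of $\Pi\propto e^D1_{\mathcal G}G_\ell^{\otimes n}$.

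Both measures have relative entropy $\prec na$ with respect to $G^{\otimes n}$, so both give $\sum_jw_j$ polynomially bounded moments. In addition,

$$\|\hat\beta(g,w)\|^2\le g\|y\|^2\max_jw_j .\tag{9}$$

We may therefore compute posterior means under $\Pi$, with negligible error.

By (8), $\mathrm{KL}(\Pi\,\|\,G_\ell^{\otimes n})\prec na$. Superadditivity of relative entropy and Pinsker's inequality give $\|\bar\delta\|^2\prec na$. Consequently

$$\|\mathrm E_\Pi\Delta h(w)\|^2\prec a\cdot na+N/\sqrt\varepsilon\prec N/\sqrt\varepsilon .$$

Finally, $\Gamma'(I-A)=(gTJ)^{-1}V'$ has norm $\lesssim1$, so $\|\Lambda'(I-A)\|^2\lesssim1+n/T$. Now apply (6) and $gN(1+n/T)\asymp\rho\varepsilon$. Q.E.D.

We next separate the effects of single coordinates from their interactions. Absorbing diagonal terms into a product measure is a familiar mean-field device (Mukherjee and Sen, 2022). Let $B$ be the off-diagonal part of $A$, so that $\|B\|\le1$, and put

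$$\eta_j=\frac{\delta_j}{1+\delta_jd_j},\qquad f_j=-\tfrac12\log(1+\delta_jd_j)+\tfrac12\eta_jh_j^2,\qquad\mathcal M_j=\mathrm E_\ell e^{f_j},\qquad\mathcal E=D-\sum_jf_j .$$

Let $\mu$ be the product measure with marginals $e^{f_j}G_\ell/\mathcal M_j$. Lemma 4 gives

$$\log\frac{\mathcal M(g,G)}{\mathcal M(g,G_0)}=\sum_j\log\mathcal M_j+\log\mathrm E_\mu[e^{\mathcal E};\mathcal G]+o(1).\tag{10}$$

Write $Y=\operatorname{diag}(\eta)$, $v=Yh$ and $p=Bv$. On $Y$ and $v$, a bar denotes the mean under $\mu$; a superscript $\circ$ denotes centering under $\mu$. Since $f_j\prec a$, we have $\|\bar Y\|\prec a$, and (7) also holds for $\mu$. Define

$$\zeta=\max\big(\rho,\max_j\|Be_j\|^2\big)\lesssim a\varepsilon,\qquad\chi=|\bar v'B\bar v|+\|B\bar v\|^2\prec na^3 .$$

**Lemma 5.** *Both $\log\mathrm E_\mu[e^{2|\mathcal E|};\mathcal G]$ and $\log\mathrm E_\mu[e^{\mathcal E};\mathcal G]$ are $O_\prec(na\zeta+\chi)$.*

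*Proof.* We have $I+A\Delta=(I+BY)(I+\operatorname{diag}(d)\Delta)$, so $\|(I+BY)^{-1}\|\prec1$ on $\mathcal C$. With $\Phi=\log\det(I+BY)$,

$$\mathcal E=-\tfrac12\Phi+\tfrac12(Q-h'Yh)+O(Q^2/T),\qquad Q-h'Yh=-v'Bv+p'Y(I+BY)^{-1}p.\tag{11}$$

As $|Q-h'Yh|\prec T/N$, it follows that on $\mathcal C$,

$$|\mathcal E|\prec|\Phi|+|v'Bv|+\|p\|^2+(h'Yh)^2/T.\tag{12}$$

Consider $\Phi$ first. Because $B_{jj}=0$,

$$\partial\Phi/\partial\eta_j=-(Be_j)'Y(I+BY)^{-1}Be_j\prec\zeta .$$

The set $\mathcal C$ is convex, so $\Phi$ is Lipschitz on it for the $\ell_1$ norm of $w$, with constant $\prec\zeta$. Extend it to a function $\tilde\Phi$ on $[0,\ell]^n$ with the same constant. By bounded differences, $\tilde\Phi$ is sub-Gaussian with variance proxy $\prec n\zeta^2$.

To locate its mean, note that $\det(I+BY)$ is affine in each $\eta_j$. Since $\operatorname{tr}(B\bar Y)=0$,

$$\mathrm E_\mu e^\Phi=\det(I+B\bar Y)=\exp O(\|B\bar Y\|_F^2)=\exp O_\prec(na^2\zeta).$$

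Both $\Phi$ and $\tilde\Phi$ are $O_\prec(na)$ on the whole cube. By (7), replacing $\Phi$ with $\tilde\Phi$ changes this expectation by a negligible fraction. Hence

$$\mathrm E_\mu\tilde\Phi\prec na^2\zeta+n\zeta^2 .\tag{13}$$

The other terms of (12) are quadratic in $\eta^\circ$, and their matrices have operator norm $\prec a$.

- The term $v'Bv$ has mean $\bar v'B\bar v$. Its linear part has variance proxy $\prec a\chi$, and its matrix has squared Frobenius norm $\prec na^2\zeta$.
- We have $\|p\|^2\le2\chi+2\|p^\circ\|^2$. The last form is nonnegative with trace $\prec na\zeta$.
- We have $(h'Yh)^2/T\le O_\prec(a)+2(h'Y^\circ h)^2/T$. The last form is nonnegative with trace $\prec\rho$.

Now (F2), Hoeffding's lemma and Hölder's inequality give the first claim, since $na\zeta\ge1$. The second follows from it and from $\mu(\mathcal G)^2\le\mathrm E_\mu[e^{\mathcal E};\mathcal G]\,\mathrm E_\mu[e^{-\mathcal E};\mathcal G]$. Q.E.D.

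Let $H_k(x;d)$ be the monic Hermite polynomial with variance parameter $d$; for instance $H_4(x;d)=x^4-6x^2d+3d^2$. Conditionally on $X$ and the factors, $\hat h_j$ has variance $d_j-b_j$, so

$$\mathrm EH_k(\hat h_j;d_j)=H_k(m_j;b_j).\tag{14}$$

**Lemma 6.** *With $\kappa=\kappa(G)$,*

$$\sum_j\log\mathcal M_j=\frac\kappa{24\hat\sigma^4}\sum_jH_4(m_j;b_j)-\frac{\kappa^2}{1152}\sum_jH_4(h_j;d_j)^2+O_\prec(\sqrt\vartheta+a\vartheta).$$

*In particular, the sum is $O_\prec(\vartheta+\sqrt\vartheta)$.*

*Proof.* The generating function of the even Hermite polynomials gives

$$e^{f_j}=\sum_{k\ge0}\frac{\delta_j^kH_{2k}(h_j;d_j)}{2^kk!}.$$

The terms with $k\ge5$ sum to $O_\prec(a^5)$, and $\mathrm E_\ell\delta_j$ is negligible. Therefore

$$\log\mathcal M_j=\frac\kappa{24}H_4+\frac{\mathrm E\delta^3}{48}H_6+\frac{\mathrm E\delta^4}{384}H_8-\frac{\kappa^2}{1152}H_4^2+O_\prec(a^5),$$

with all polynomials evaluated at $(h_j;d_j)$.

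For $k=2,3,4$, (F1) bounds the conditional variance of $\sum_jH_{2k}(\hat h_j;d_j)$ by $C\varepsilon na^{2k-1}\lesssim\vartheta$. By (14) and Lemma 3, its mean is $\lesssim\vartheta$ for $k=2$ and $\lesssim a\vartheta$ for $k=3,4$.

It remains to pass from $\hat h$ to $h$. For $k=3,4$, Lemma 2 shows that this costs $O_\prec(na^3/N)=O_\prec(a)$. For $k=2$, use

$$\hat\sigma^4H_4(h_j;d_j)=H_4(\hat h_j;d_j)-6(\hat\sigma^2-1)d_jH_2(\hat h_j;d_j)+3(\hat\sigma^2-1)^2d_j^2 .$$

By (14) and (F1), $\sum_jd_jH_2(\hat h_j;d_j)\prec\varepsilon N$. The last two terms thus sum over $j$ to $O_\prec(\varepsilon)$, and $a\le\varepsilon\le\sqrt\vartheta$. Q.E.D.

Lemmas 5 and 6 show that (10) is $O_\prec(\varepsilon N)$. With Lemma 2, we obtain

$$\log\mathcal M(g,G)=L_0-\varphi(g)+o_p(N)\quad\text{uniformly on }I_M\times\mathcal P.\tag{15}$$

To exclude other values of $g$, we use a testing argument in the manner of Schwartz (1965). Consider the cone

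$$\mathcal A=\big\{y:\|y_1\|\ge\tfrac12\|\gamma\|\,\|y_2\|,\ \ y_2'\Omega y_2\le\|y_2\|^2/\rho\big\}.$$

By (3) and $1/\rho=\sqrt{nN}$, it contains the observed $y$ with probability tending to one.

**Lemma 7.** *There are constants $c,C>0$ such that, for every large fixed $M$, the following holds for a set of $X$ with probability tending to one. If $g\notin I_M$, $G\in\mathcal P$, $w\sim G^{\otimes n}$ and $y\mid w\sim\mathcal N(0,K_w)$, then $\Pr(y\in\mathcal A)\le Ce^{-cMN}$.*

*Proof.* Put $x=MN$ and $\bar w_j=\min(w_j,\ell)$. By the Hoeffding and exponential Markov inequalities, outside probability $Ce^{-x}$,

$$n/2\le\sum_j\bar w_j\le2n,\qquad\sum_j(w_j-\bar w_j)\le Cx .$$

Fix such a $w$.

Suppose that $g<\rho^2/M$. Each entry of $y_1$ has variance at most $1+CgnT\le C'T/x$. Also $\|y_2\|^2\ge T/2$ outside probability $e^{-cT}$. The first condition in $\mathcal A$ therefore has probability at most $Ce^{-cx}$.

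Suppose instead that $g=t\rho^2$ with $t>M$. We claim that $z_j'\Omega z_j\ge cT^2$ for all $j$. Write $Z=z_jq_j'+\tilde Z$, where $q_j=\Psi e_j/\Psi_{jj}$ and $\tilde Z$ is independent of $z_j$. Conditioning on $z_j$ gives

$$\|Z'z_j\|^2/\|z_j\|^2=\|z_j\|^2\|q_j\|^2+\operatorname{tr}\Psi+O_\prec(\sqrt T+\sqrt n).$$

The claim follows from $\|q_j\|\ge1$, $\bar z=\operatorname{tr}\Psi+O_\prec(\sqrt n)$ and $\alpha<2$.

Let $\tau=-\lambda_{\min}(\Omega)\le\min(\bar z,\|\Omega\|)$. Then

$$\tau+1/\rho\lesssim\min(n,\sqrt{nT}),\qquad\Omega+\tau I\succeq0,\qquad\|\Omega+\tau I\|_F\lesssim T\sqrt n .$$

The covariance of $y_2$ is $\bar K=I+gZ\operatorname{diag}(\bar w)Z'$ plus a positive semidefinite matrix of trace at most $Ctax$. For large $T$, we have $\|\bar K\|\le1+Ct\ell\varepsilon\le2t/M$ and $\operatorname{tr}\bar K\le T+Ct/\rho$.

We use the bounds of Laurent and Massart (2000). A sum of independent $\chi^2_1$ variables with weights $\nu\ge0$ falls below its mean by $2\|\nu\|\sqrt x$, or exceeds it by $2\|\nu\|\sqrt x+2\|\nu\|_\infty x$, each with probability at most $e^{-x}$. A nonnegative quadratic form in a centered Gaussian vector increases stochastically with the covariance. Hence, outside probability $2e^{-x}$,

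$$y_2'(\Omega+\tau I)y_2\ge\tau\operatorname{tr}\bar K+\frac{tT}\rho\Big(c-\frac C{\sqrt M}\Big),$$

$$\|y_2\|^2\le\operatorname{tr}\bar K+C\frac tM\sqrt{xT}+Ctax^2 .$$

The second inequality implies

$$(\tau+1/\rho)\|y_2\|^2\le\tau\operatorname{tr}\bar K+\frac{tT}\rho\Big(\frac C{\sqrt M}+\frac CN+CM^2a\Big).$$

For large $M$ and then large $T$, these bounds contradict the second condition in $\mathcal A$. Q.E.D.

**Proof of Proposition 1.** Condition on $X$ and the factors. Under $\mathcal N(0,K_w)$, the direction $y/\|y\|$ has density $\|y\|^Te^{L(g,w)}$ relative to the uniform law on the sphere. The true density of $y$ is at most $(2\pi)^{-T/2}e^{-\|y_2\|^2/2}$. Integrating along rays, the true density of the direction is at most $\|y\|^Te^{L_0}$. Therefore

$$\mathrm E\big[e^{L(g,w)-L_0}1_{\mathcal A}\big]\le\mathcal N(0,K_w)(\mathcal A).$$

Combine this with Lemma 7, H, Cauchy–Schwarz and Markov's inequality. With probability tending to one,

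$$\iint_{g\notin I_M}\mathrm E_G\Big[\big(1+\sqrt{g\max_jw_j}\big)e^{L(g,w)-L_0}\Big]\,d\pi\,d\varpi\le e^{-c'MN},$$

where $c'$ does not depend on $M$. By (15) and H, the total marginal likelihood is at least $\exp(L_0-\varphi(g_*)-o_p(N))$, and $\varphi(g_*)/N$ is a constant. For large $M$, the region $g\notin I_M$ thus has posterior mass at most $e^{-N}$. By (9), its contribution to $\bar\beta$ is negligible.

We have $\varphi(t\rho^2)=N[s/(2t)+\psi_2t^2/4]$, whose unique minimum corresponds to $g_*$. By (15), the posterior mass of $|g/g_*-1|>\epsilon$ is at most $e^{-c(\epsilon)N}$ for each $\epsilon>0$.

For empirical Bayes, apply this conclusion with $\log g$ uniform on $[-k\log T,k\log T]$. Since $|\partial L/\partial\log g|\le T/2$, an interval of length $1/T$ in $\log g$ adjacent to a maximizer has posterior mass at least $c/(T\log T)$. Hence $\hat g/g_*\to1$.

For both procedures, Lemmas 1 and 4 now give

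$$\|\bar\beta-g_*Z'y_2\|^2+\|\Lambda'\bar\beta-\gamma\|^2=o_p(\rho).$$

This proves that the forecasts agree. Given $y_2$, we have $Z'y_2\sim\mathcal N(0,\|y_2\|^2\Psi)$. Thus

$$R(\bar\beta)=g_*^2nT\psi_2(1+o_p(1))=(s^2\psi_2)^{1/3}\rho\,(1+o_p(1)).$$

Q.E.D.

## Appendix B: proof of Proposition 2

In case (a), $\vartheta\le T^{-c}$. In case (b), $\vartheta\asymp na^4\ge T^c$.

**Lemma 8.** *In both cases $\zeta\prec\rho$. In case (a), $\chi\prec a+\vartheta$. In case (b), $\chi\prec(a+\sqrt{n/T})\vartheta$. These bounds are uniform on $I_M\times\mathcal P$.*

*Proof.* If $\alpha\ge1$, then $a\varepsilon=\rho(1+T/n)\prec\rho$. Otherwise $\bar A$ is diagonal, and Lemma 3(i) gives $\zeta\lesssim\rho$.

Write $B=UU'+B_1$, so that $\chi\lesssim\|U'\bar v\|^2+\|B_1\|\,\|\bar v\|^2$. We always have $\|B_1\|\lesssim\varepsilon$, which makes the second term $O_\prec(\varepsilon na^3)=O_\prec(\vartheta)$. In case (b), (4) gives $\|B_1\|\lesssim\sqrt\rho=a\sqrt{n/T}$, which makes it $O_\prec(\vartheta\sqrt{n/T})$.

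For the first term, expanding $\eta_je^{f_j}$ gives

$$\bar v_j=\tfrac\kappa6H_3(h_j;d_j)+O_\prec(a^{5/2})=\tfrac\kappa6H_3(\hat h_j;d_j)+O_\prec(a^{3/2}\varepsilon).$$

The vector of remainders has squared norm $\prec a\vartheta$. By (14) and Lemma 3, so does the conditional mean of $(H_3(\hat h_j;d_j))_j$. By (F1), each of the $r$ entries of $U'(H_3(\hat h_j;d_j))_j$ has conditional variance $\lesssim\varepsilon a^2$. Hence $\|U'\bar v\|^2\prec a\vartheta+\varepsilon a^2$, and both bounds follow. Q.E.D.

**Proof of part (a).** By Lemma 6, $\sum_j\log\mathcal M_j\to0$. By Lemmas 5 and 8, $\log\mathrm E_\mu[e^{2|\mathcal E|};\mathcal G]\prec1$. We show below that, for some $c>0$,

$$\mu\big(\mathcal G\cap\{|\mathcal E|>T^{-c}\}\big)\le\exp(-T^c).\tag{16}$$

Cauchy–Schwarz then gives $\mathrm E_\mu[e^{\mathcal E};\mathcal G]\to1$.

Expanding (11) once more,

$$Q-h'Yh=-v'Bv+p'Yp-p'Y(I+BY)^{-1}BYp .\tag{17}$$

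We use a consequence of decoupling and Khintchine's inequality (de la Peña and Giné, 1999). Consider a sum over distinct indices

$$\sum c_{i_1\dots i_k}\,\phi_{1,i_1}(\eta_{i_1})\cdots\phi_{k,i_k}(\eta_{i_k}),$$

whose factors are centered and bounded by $l$. For $t\ge2$, its $L^t$ norm is at most $C_k(l\sqrt t)^k(\sum c^2)^{1/2}$. Call $\sum c^2$ its *size*. When $l\prec1$, for any fixed $\epsilon>0$ the square of the sum is at most $T^\epsilon$ times its size, outside probability $\exp(-T^{c(\epsilon)})$.

Since $B$ has zero diagonal, each quantity below is a sum of at most three such forms. The sizes follow from $h_j^2\prec a$ and $\|Be_j\|^2\prec\rho$.

| Quantity | Size, up to $T^{o(1)}$ |
|---|---|
| $v'Bv-\bar v'B\bar v$ | $a\chi+a$ |
| $h'Y^\circ h$ | $N$ |
| $p_j^\circ$ | $a\rho=1/n$ |
| $(BY^\circ p^\circ)_j$ | $a\rho^2=\rho/n$ |
| $p^{\circ\prime}Y^\circ p^\circ$ | $na^2\rho^2=a^2/N$ |

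In the last line, the terms $\eta_j^\circ(\eta_k^\circ)^2$ are split by centering $(\eta_k^\circ)^2$.

Outside the exceptional events, $\|p^\circ\|^2\prec T^\epsilon$ and $\|BY^\circ p^\circ\|^2\prec T^\epsilon\rho$. Also $\|\bar Y\|\prec a$ and $\|p-p^\circ\|^2\le\chi$, and both are polynomially small. For small $\epsilon$, every term on the right of (17) is therefore polynomially small, as is $(h'Yh)^2/T$. By (13) and the bound on its variance proxy, the same holds for $\Phi$, with a failure probability of the same form. This proves (16).

By (10), $\mathcal M(g,G)/\mathcal M(g,G_0)\to1$ uniformly on $I_M\times\mathcal P$. By Proposition 1, $I_M$ has posterior mass tending to one under $G$, under $G_0$ and under $\varpi$. Integrating over $g$ proves both claims. Q.E.D.

**Proof of part (b).** By Lemmas 5 and 8, the interaction term in (10) is $o_p(\vartheta)$. By Proposition 1, we may restrict $g$ to a slowly shrinking window on which $g/g_*\to1$. Put $a_*=Tg_*$.

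Since $\sqrt\rho=o(a)$, Lemma 3(i) gives, uniformly in $j$,

$$d_j=a_*\Psi_{jj}(1+o_p(1)),\qquad b_j=d_j^2(1+o_p(1)).$$

The definition of $g_*$ implies $1/(n\sqrt{g_*})=a_*\sqrt{\psi_2/s}$, so $m_j^0=a_*\theta_j+o_p(a)$. By Lemma 3(iii) and Hölder's inequality,

$$\sum_jH_4(m_j;b_j)=a_*^4\operatorname{tr}\Psi^4\,(\kappa_n+o_p(1)).$$

Next, the conditional mean of $H_4(\hat h_j;d_j)^2$ is $24d_j^4+O(a^3(m_j^2+b_j))$, and these errors sum to $O(a\vartheta)$. By (F1), the sum over $j$ has conditional variance $\lesssim\varepsilon na^7$. Replacing $\hat h$ with $h$ costs $O_\prec(\vartheta/N)$. Therefore

$$\sum_jH_4(h_j;d_j)^2=24a_*^4\operatorname{tr}\Psi^4\,(1+o_p(1)).$$

Lemma 6 and (10) now give, uniformly in $G$ and on the window,

$$\log\frac{\mathcal M(g,G)}{\mathcal M(g,G_0)}=\frac{a_*^4\operatorname{tr}\Psi^4}{48}\big(2\kappa\kappa_n-\kappa^2+o_p(1)\big).\tag{18}$$

Integration over $g$ completes the proof. Q.E.D.

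**Proof of the Corollary.** Given $(g,q)$, the inclusion probability of predictor $j$ is $q(1+\bar\delta_j)$. Part (i) follows from Lemma 4, Proposition 1 and Jensen's inequality. Part (ii) is a special case of Proposition 2(a).

For (iii), $\beta^*=\Lambda(\Lambda'\Lambda+\psi I)^{-1}\gamma$ satisfies $n\beta_j^*=\lambda_j'\Sigma_\Lambda^{-1}\gamma+o(1)$ uniformly in $j$. Also $n^{-1}\sum_j\theta_j^2\to\psi^2$. Hence $\kappa_n\to k_*-3$. The spike-and-slab prior has $\kappa=3/q-3$. Since (18) is uniform in $q$, the posterior concentrates at the minimizer of $|3/q-k_*|$ on $[q_0,1]$. Q.E.D.
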